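# The Effect of the Amount of Transferred Information on the Total Regret of Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has solved a source task should learn quickly in a target task that differs from it in only a few places. We determine how much it must remember in order to do so. The source and target are tabular MDPs with $S$ states that agree outside $m$ designated state-action-step triples, and $b$ bits per state may be transferred. For fixed $m$, horizon and number of actions, and for every $b$ up to a constant fraction of $S$, we prove that the minimax regret over $K$ episodes is
$$\tilde\Theta\left(\sqrt K+\frac{K\,b^{-3/(2m)}}{\sqrt{b+K/S}}\right).$$
A variant of $Q$-learning attains this rate, and the lower bound covers every encoding and every agent. Regret $\tilde O(\sqrt K)$ therefore costs $\tilde\Theta(\min\{K^{m/(m+3)},S^{m/3},S\})$ bits per state. With one or two changes, a summary polynomially smaller than the transition model suffices. With three or more, a long target task requires essentially as many bits as the model has. We also prove that one pre-trained $Q$-function gives no worst-case gain, and that libraries of $Q$-functions are polynomially suboptimal when $m\ge2$.

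## 1 Introduction

A reinforcement learning (RL) agent that starts from nothing has regret of order $\sqrt{SAK}$ over $K$ episodes in a problem with $S$ states and $A$ actions. Transfer learning tries to avoid this cost by bringing knowledge from a source Markov decision process (MDP) $\mathcal M_S$ to a related target $\mathcal M_T$ [1].

Tkachuk, Ganapathi Subramanian and Taylor [2] analyzed one such method, $Q$-function reuse. In their motivating scenario, the target is the source with one new action at the first step. Only one $Q$-value then needs to be learned, and $Q$-learning with UCB-Hoeffding [3] can be made to have regret independent of $S$ and $A$. Later work allows more general errors in the transferred values [4, 5, 6], under assumptions that relate those values to the optimal values of the target.

Related MDPs need not have similar value functions, however. A single new action at a later step can change the value of every state that precedes it. An agent that keeps the whole source model can recompute these values, but the model has $S^2AH$ parameters for horizon $H$, which is the cost that model-free methods are meant to avoid [3]. Many intermediate objects have been proposed, including policy caches [7], successor features [8] and value-equivalent models [9], which have also been studied through rate-distortion theory [10]. To our knowledge, it was not known how regret depends on the size of the transferred object. We answer the following question:

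> **If the target differs from the source in $m$ designated places, and only $b$ bits per state can be transferred, what is the lowest total regret that any method can guarantee?**

We give upper and lower bounds that match in $S$, $K$ and $b$ up to logarithmic factors. They also match in $A$ when $S\ge K$, and otherwise differ by at most $\sqrt A$. The answer shows that a summary helps in two ways. At first it replaces experience in the target. Once the agent has more experience than the summary is worth, the summary reduces the variance of every $Q$-learning update by a polynomial factor.

One of our exponents is familiar from the approximation of zonoids [11, 12, 13], and our summary adapts the discrepancy method of that literature. Our contributions are the regret trade-off, the learning algorithm that attains it, and a lower bound that accounts for stored bits and target experience together.

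## 2 Preliminaries

We use the episodic setting of [2, 3]. There are $S$ states, $A\ge2$ actions and $H$ steps per episode. An *entry* is a triple $e=(x,a,h)$. It has a deterministic reward $r_e\in[0,1]$ and a next-state distribution $\mathbb P_e$. We write $\mathbb P_eV$ for the mean of $V_{h+1}$ under $\mathbb P_e$, and drop step indices when they are clear.

Before episode $k$ the agent chooses a policy $\pi^k$. The initial state $x_1^k$ is then drawn from a fixed distribution. With $Q^*$ and $V^*$ the optimal values of the target,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k).$$

Let $\mathcal Z=\{z_1,\dots,z_m\}$ be a set of entries, called *sites*. All other entries are *ordinary*. The target agrees with the source on ordinary entries, and has arbitrary unknown rewards and transitions at the sites. A new action is the special case of a site that, in the source, duplicates an existing action.

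A *transfer method with budget* $b\in\mathbb N$ consists of an encoder and an agent. The encoder sees $\mathcal M_S$ and $\mathcal Z$ and writes a *summary* of $bS$ bits. The agent sees the summary and $\mathcal Z$, and then acts in $\mathcal M_T$. Both know the size parameters, may randomize, and have unlimited computation. Define
$$R(b)=\inf_{\text{methods}}\ \sup\ \mathbb E\,\mathrm{Regret}(K),$$
where the supremum is over sites, sources, targets and initial distributions.

Let $\iota=\log(2mHSAKb)$ and $\iota'=\log(2mK)$. Positive constants $c,C$ are absolute, and $c_m,C_m$ depend only on $m$. The norm $\|\cdot\|$ is Euclidean.

As in decomposition methods for MDPs [7], we treat the values of the sites as parameters. For $\theta\in[0,H]^m$, set $V^\theta_{H+1}=0$ and
$$Q^\theta(z_j)=\theta_j,\qquad Q^\theta(e)=r_e+\mathbb P_eV^\theta\ \ (e\notin\mathcal Z),\qquad V_h^\theta(x)=\max_aQ^\theta(x,a,h).\tag{1}$$
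These functions depend only on the source. Backward induction gives $Q^*=Q^{\theta^*}$, where $\theta_j^*=Q^*(z_j)$.

Call a function of $\theta$ *admissible* if it is a maximum of finitely many affine *pieces* $s_0+\langle s,\theta\rangle$ with $s_0\in[0,H]$, $s\ge0$ and $\sum_js_j\le1$. Backward induction also shows that all functions in (1) are admissible. In particular, they are nondecreasing and take values in $[0,2H]$.

## 3 Results

Let $n=\lceil b/A\rceil$ be the budget per state-action pair, and define
$$\Psi(X)=\sqrt K+\min\Big\{K\,b^{-\frac2m},\ \ K\,n^{-\frac{m+3}{2m}},\ \ n^{-\frac{3}{2m}}\sqrt{XK}\Big\}.$$

**Theorem 1 (Bits versus regret).**

(a) For all values of the parameters, $R(b)\le C(mH\iota)^C\,\Psi(SA)$.

(b) If $H\ge3$ and $S\ge C_mb$, then $R(b)\ge c_m\Psi(S)/\sqrt{\log(2b)}$.

We have $\Psi(SA)=\Psi(S)$ when $K\le nS$, and $\Psi(SA)\le\sqrt A\,\Psi(S)$ always.

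**Corollary (The cost of $\sqrt K$ regret).** Fix $m$ and $H\ge3$. Up to powers of $\iota$, the smallest budget with regret $\tilde O(\sqrt K)$ is

1. $\min\{K^{m/4},\,AK^{m/(m+3)}\}$ for every $A$, if $S\ge AK$;
2. $\min\{K^{m/(m+3)},\,S^{m/3},\,S\}$ for every $S$ and $K$, if $A$ is fixed.

For fixed $A$, a total of $\tilde O(S^{4/3})$ bits thus prepares an agent for one new action, and $\tilde O(S^{5/3})$ bits prepare it for two. For $m\ge3$ and $K\ge S^2$, it needs $\tilde\Omega(S^2)$ bits.

We now describe the algorithm. Let $\tau=1/(Kb^2)$ and $\Theta=\{0,\tau,\dots,H\}^m$. A summary is *$\varepsilon$-accurate* if, for each $\theta\in\Theta$, it determines values $\tilde Q^\theta(e)$ on the ordinary entries such that
$$\tilde Q^\theta(e)\le Q^\theta(e)+\varepsilon,\qquad \max_a\tilde Q^\theta(x,a,h)\ge\max_aQ^\theta(x,a,h)-\varepsilon.\tag{2}$$
Both maxima are over ordinary entries.

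Section 4 constructs two summaries. Each has an integer parameter $N\le b$, and we write $\rho=4\sqrt m\,N^{-1/m}$.

- The **tangent summary** uses $O(mH\iota)N$ bits per state. It is $\varepsilon$-accurate with $\varepsilon=H\rho^2$.
- The **sparse summary** uses $O(mH\iota^2)NA$ bits per state. It provides transition distributions $\tilde{\mathbb P}_e$ and functions $g_e^\theta$ of the next state. With $\varepsilon=2H^2\rho^{3/2}/\sqrt N$ and $\sigma=4H^2\rho^{3/2}$, all ordinary $e$ and $\theta\in\Theta$ satisfy
$$\begin{aligned}|\tilde Q^\theta(e)-Q^\theta(e)|&\le\varepsilon,&\qquad |(\tilde{\mathbb P}_e-\mathbb P_e)g_e^\theta|&\le\tau,\\ \mathbb P_e(V^\theta-g_e^\theta)^2&\le\sigma^2,& |V^\theta-g_e^\theta|&\le\sigma\sqrt N.\end{aligned}\tag{3}$$

Algorithm 1 runs optimistic $Q$-learning at the sites and reads all other values from the summary. With $\lambda=0$ it makes no other updates, like the algorithm of [2]. With $\lambda=1/H$ it also learns the ordinary entries, using $g_e^\theta$ as a control variate in the spirit of reference-advantage updates [14]. The learning rate is $\alpha_t=\frac{H+1}{H+t}$, and the bonuses are
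$$\beta_t=C\sqrt{H^3\iota'/t},\qquad \beta_t'=\tau+C\sigma\Big(\sqrt{H\iota/t}+\sqrt N\,H\iota/t\Big),\qquad\beta_0'=\infty .$$

**Algorithm 1: $Q$-learning with a Source Summary**

Initialize $\theta\leftarrow(H,\dots,H)$, and $t_e\leftarrow0$, $U_e\leftarrow0$ for all $e$. To *update $e$ with $Y$* means to increment $t_e$ and then set $U_e\leftarrow(1-\alpha_{t_e})U_e+\alpha_{t_e}Y$. In each episode $k$:

1. Set $\theta^k=\theta$ and $Q^k(z_j)=\theta_j^k$. For ordinary $e$, let $Q^k(e)$ be $\min\{\tilde Q^{\theta^k}(e)+\varepsilon,\ U_e+\beta'_{t_e}\}$ clipped to $[0,2H]$. Let $V^k=\max_aQ^k$ and $V^k_{H+1}=0$.
2. Play the greedy policy of $Q^k$.
3. For each visited entry $e$, with reward $r$ and next state $y$:
   - If $e=z_j$, update $e$ with $r+V^k(y)$ and set $\theta_j\leftarrow\min\{\theta_j,\ \tau\lceil(U_e+\beta_{t_e})/\tau\rceil\}$.
   - If $e$ is ordinary, and either $t_e\ge1$ or an independent coin of bias $\lambda$ comes up heads, update $e$ with $r+V^k(y)-g_e^{\theta^k}(y)+\tilde{\mathbb P}_eg_e^{\theta^k}$.

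**Theorem 2 (Regret of Algorithm 1).**

(a) With any $\varepsilon$-accurate summary and $\lambda=0$, the expected regret is $O(m\sqrt{H^3K\iota'}+HK\varepsilon)$.

(b) With the sparse summary, $\lambda=1/H$ and $K\ge NSA$, the expected regret is
$$O\Big(m\sqrt{H^3K\iota'}+m^{3/4}H^4\iota^2\,N^{-3/(2m)}\sqrt{SAK}\Big).$$

If there is one site and it lies at the first step, the source $Q$-function is a $0$-accurate summary. Part (a) then recovers the rate of [2].

Our last result concerns $Q$-function reuse itself. In *$L$-fold reuse*, the agent chooses $L$ variants of the source before meeting the target. Each variant is the source itself, or the source with rewards and transitions of the agent's choice at the sites. The choices may be adaptive. The agent receives the exact optimal $Q$-function of each variant and no other information about the source.

**Theorem 3 (Limits of $Q$-function reuse).** If $H\ge4$ and $S\ge C_mL$, every agent that uses $L$-fold reuse has worst-case expected regret at least $c_mL^{-2/m}\min\{K,\sqrt{SAK}\}$.

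For $L=m=1$, this is the rate of learning with no transfer, so the gain in [2] depends on where the new action is placed. For large $S$ and fixed $A$, regret $\tilde O(\sqrt K)$ requires $\tilde\Omega(K^{m/4})$ $Q$-functions. The sparse summary achieves it in the space of $\tilde O(K^{m/(m+3)})$ of them.

## 4 Proof for Q-learning with a Source Summary

We use two known results. Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$.

**Lemma 4.1** ([3], Lemma 4.1). For $t\ge1$, we have $\sum_{i=1}^t\alpha_t^i=1$, $\max_i\alpha_t^i\le2H/t$ and $\sum_i(\alpha_t^i)^2\le2H/t$. For $i\ge1$, we have $\sum_{t\ge i}\alpha_t^i=1+1/H$.

**Lemma 4.2** (Lovett and Meka [15], Theorem 4, with $\delta\to0$ by compactness). Suppose vectors $v_j\in\mathbb R^M$ and thresholds $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le M/16$. Then some $\chi\in[-1,1]^M$ has $|\langle\chi,v_j\rangle|\le c_j\|v_j\|$ for all $j$, and has at least $M/2$ coordinates equal to $\pm1$.

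### Constructing the Summaries

For an admissible $f$, fix a rule that selects at each $\theta$ a piece $\ell^\theta$ with $\ell^\theta(\theta)=f(\theta)$. Let $s(\theta)$ be its slope. The next lemma is a version of Dudley's argument for approximating convex bodies [16].

**Lemma 4.3 (Anchors).** There is a set of at most $N$ *anchors* in $\Theta$ such that every $\theta\in\Theta$ has an anchor $\theta_0$ with
$$\|\theta-\theta_0\|\le H\rho,\qquad f(\theta)-\ell^{\theta_0}(\theta)\le H\rho^2/4.$$

*Proof.* Partition $[0,2]^m$ into $\lfloor N^{1/m}\rfloor^m$ cubes of diameter at most $\rho$. Group the points of $\Theta$ by the cube that contains $\theta/H+s(\theta)$, and take one anchor from each nonempty group.

For $\theta$ and $\theta_0$ in the same group, put $u=(\theta-\theta_0)/H$ and $v=s(\theta)-s(\theta_0)$. Then
$$0\le f(\theta)-\ell^{\theta_0}(\theta)\le\big[f(\theta)-\ell^{\theta_0}(\theta)\big]+\big[f(\theta_0)-\ell^\theta(\theta_0)\big]=H\langle u,v\rangle.\tag{4}$$
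Since $\|u+v\|\le\rho$ and $\langle u,v\rangle\ge0$, we have $\|u\|\le\rho$ and $\langle u,v\rangle\le\rho^2/4$. ∎

For the **tangent summary**, apply Lemma 4.3 at each $(x,h)$ to the maximum of $Q^\theta(x,a,h)$ over ordinary entries. Store the piece at each anchor, rounded so that its values change by at most $\tau$, together with the action it belongs to. Let $\tilde Q^\theta(x,a,h)$ be the largest stored piece for action $a$, or $-\infty$ if there is none. Then (2) holds with error $H\rho^2/4+\tau\le H\rho^2$, and the size is as claimed.

The sparse summary comes from repeated partial coloring, following Matoušek [12] and Siegel [13]. Part (b) of the next lemma supplies the control variates.

**Lemma 4.4 (Sparse transitions).** Let $p$ be a distribution on states, and let $f_y$ be admissible for each state $y$. There are a distribution $\tilde p$ and a set of anchors, described by $O(mN\iota^2)$ bits in total, such that for every $\theta\in\Theta$:

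(a) $|(\tilde p-p)f(\theta)|\le H\rho^{3/2}/\sqrt N$.

(b) From $\tilde p$, the anchors and the functions $f_y$, one can compute a function $g^\theta$ on states with
$$|(\tilde p-p)g^\theta|\le\tau,\qquad0\le f_y(\theta)-g^\theta(y)\le2H\rho,\qquad p\big(f(\theta)-g^\theta\big)\le H\rho^2.$$

*Proof.* Apply Lemma 4.3 to $\sum_yp_yf_y$, with the pieces $\sum_yp_y\ell_y^\theta$. For $\theta$ with anchor $\theta_0$, let $\Delta_y^\theta=f_y(\theta)-\ell_y^{\theta_0}(\theta)$. Inequality (4), applied to $f_y$, gives $0\le\Delta_y^\theta\le2H\rho$. Lemma 4.3 gives $p\Delta^\theta\le H\rho^2/4$.

Put $c_0=4\sqrt{\log|\Theta|}$ and $M_0=(64c_0)^2N+64(m+1)N=O(mN\iota)$. Starting from $p'=p$, we shrink the support in rounds while maintaining
$$p'\Delta^\theta\le H\rho^2\quad\text{for all }\theta\in\Theta.$$

Suppose $p'$ has $M>M_0$ atoms. At least $M/2$ of them have weight at most $2/M$. Apply Lemma 4.2 on these atoms with the following vectors:

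- with threshold $0$, the vector $(p_y')_y$;
- with threshold $0$, for each anchor $\theta_0$, the $m+1$ vectors obtained by multiplying $p'_y$ by a coefficient of $\ell_y^{\theta_0}$;
- with threshold $c_0$, the vectors $(p_y'\Delta_y^\theta)_y$ for $\theta\in\Theta$.

The hypothesis holds because $(m+1)N+2\le M/32$. After negating $\chi$ if necessary, at least $M/8$ of its coordinates equal $-1$. Replace each of these weights $p_y'$ by $p_y'(1+\chi_y)$.

The result is a distribution with at most $7M/8$ atoms. The affine function $p'\ell^{\theta_0}$ is unchanged for every anchor, and each $p'\Delta^\theta$ moves by at most
$$c_0\sqrt{\tfrac2M\cdot2H\rho\cdot H\rho^2}=2c_0H\rho^{3/2}/\sqrt M.$$
The support sizes decrease geometrically, so the accumulated movement is at most
$$32c_0H\rho^{3/2}/\sqrt{M_0}\le H\rho^{3/2}/(2\sqrt N).$$
This is at most $H\rho^2/2$ because $\rho\ge1/N$. The invariant therefore persists.

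Stop when at most $M_0$ atoms remain. Round the weights to $O(\iota)$ bits each, keeping total mass one and moving by at most $\tau/(2H)$ in $\ell_1$ norm. This defines $\tilde p$. The rounding changes the mean of a function with values in $[0,2H]$ by at most $\tau$. Since $\tau\le H\rho^{3/2}/(2\sqrt N)$, part (a) follows.

For (b), choose among the anchors within distance $H\rho$ of $\theta$ the one that maximizes $\tilde p\,\ell^{\theta_0}(\theta)$. Set $g^\theta(y)=\ell_y^{\theta_0}(\theta)$. The first two bounds hold for every such anchor. Comparing with the anchor from Lemma 4.3 gives $p(f(\theta)-g^\theta)\le H\rho^2/4+2\tau\le H\rho^2$. ∎

The **sparse summary** is built backward in $h$. For each ordinary entry at step $h$, round $r_e$ to $\tilde r_e\in[0,1]$ with error at most $\tau$. Then apply Lemma 4.4 with $p=\mathbb P_e$ and $f_y(\theta)=\tilde V_{h+1}^\theta(y)$. Here $\tilde Q^\theta$ and $\tilde V^\theta$ are defined by (1) with $(\tilde r,\tilde{\mathbb P})$ in place of $(r,\mathbb P)$, so they are admissible and known to the agent.

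The identity
$$\tilde Q^\theta-Q^\theta=(\tilde r-r)+(\tilde{\mathbb P}-\mathbb P)\tilde V^\theta+\mathbb P(\tilde V^\theta-V^\theta)$$
bounds the error on $\Theta$ by $H(\tau+H\rho^{3/2}/\sqrt N)\le\varepsilon$. Lemma 4.4(b) then gives
$$\mathbb P_e(V^\theta-g_e^\theta)^2\le2\varepsilon^2+4H^2\rho^3\le\sigma^2,\qquad|V^\theta-g_e^\theta|\le\varepsilon+2H\rho\le\sigma\sqrt N.$$
This proves (3).

### Proof Details

The control variate is accurate for $V^{\theta^k}$, which may be far from $V^*$. We therefore prove optimism with respect to $V^{\theta^k}$. This is possible because $\theta^k$ never increases.

Suppose the $i$th update of $e$ occurs in episode $k_i$ with next state $y_i$. Define
$$\xi_i=\begin{cases}V^*(y_i)-\mathbb P_eV^*&\text{if }e\in\mathcal Z,\\ (V^{\theta^{k_i}}-g_e^{\theta^{k_i}})(y_i)-\mathbb P_e(V^{\theta^{k_i}}-g_e^{\theta^{k_i}})&\text{otherwise,}\end{cases}$$
where $\mathbb P_e$ is the target distribution. Set $\xi_i=0$ if there is no $i$th update. These variables are martingale differences.

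Apply Azuma's inequality at the sites, and Freedman's inequality with (3) at the ordinary entries. By Lemma 4.1 and a union bound, the following holds with probability at least $1-1/K$ for all $e$ and $1\le t\le K$, provided the constant in the bonuses is large enough:
$$\Big|\sum_{i\le t}\alpha_t^i\xi_i\Big|\le\begin{cases}\beta_t&\text{if }e\in\mathcal Z,\\ \beta_t'-\tau&\text{otherwise.}\end{cases}\tag{5}$$
Let $G_k$ be the indicator that (5) holds for all updates made before episode $k$. It is determined before that episode and is nonincreasing in $k$.

**Lemma 4.5 (Optimism).** If $G_k=1$, then $\theta^k\ge\theta^*$ and $V^k\ge V^{\theta^k}\ge V^*$.

*Proof.* We use induction on $k$. Initially $\theta_j=H\ge\theta_j^*$. After the $t$th update of $e=z_j$,
$$U_e+\beta_t\ge\sum_i\alpha_t^i\big(r_e+V^*(y_i)\big)+\beta_t\ge\theta_j^*.$$
Hence $\theta^k\ge\theta^*$, which gives $V^{\theta^k}\ge V^*$.

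If $\lambda=0$, no ordinary entry is updated, and (2) gives $V^k\ge V^{\theta^k}$. Otherwise we use the sparse summary, so $\tilde Q^{\theta^k}(e)+\varepsilon\ge Q^{\theta^k}(e)$ at every ordinary entry. After $t\ge1$ updates of such an entry,
$$U_e=\sum_i\alpha_t^i\Big[Q^{\theta^{k_i}}(e)+(V^{k_i}-V^{\theta^{k_i}})(y_i)+\xi_i+(\tilde{\mathbb P}_e-\mathbb P_e)g_e^{\theta^{k_i}}\Big].\tag{6}$$
The second term is nonnegative by induction. By (3) and (5), the last two terms contribute at most $\beta_t'$ in absolute value. Since $\theta^{k_i}\ge\theta^k$, we get $U_e+\beta_t'\ge Q^{\theta^k}(e)$. Clipping preserves these inequalities, so $Q^k\ge Q^{\theta^k}$. ∎

Let $e=e_h^k$ be the entry visited at step $h$ of episode $k$, and define
$$u_h^k=\begin{cases}(V^k-V^*)(x_{h+1}^k)&\text{if }e\in\mathcal Z,\\ \mathbb P_e(V^{\theta^k}-V^*)+(V^k-V^{\theta^k})(x_{h+1}^k)&\text{otherwise.}\end{cases}$$
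Lemma 4.5, and conditioning on the history up to $e$, give
$$G_ku_h^k\ge0,\qquad\mathbb E[G_ku_h^k]=\mathbb E\big[G_k(V^k-V^*)(x_{h+1}^k)\big].\tag{7}$$

**Lemma 4.6 (Bound on $Q^k-Q^*$).** Suppose $G_k=1$ and $e=e_h^k$ was updated $t$ times before episode $k$. Then
$$(Q^k-Q^*)(e)\le\begin{cases}H&e\in\mathcal Z,\ t=0,\\ 2\beta_t+\tau+\sum_i\alpha_t^iu_h^{k_i}&e\in\mathcal Z,\ t\ge1,\\ 2\varepsilon+u_h^k&e\notin\mathcal Z,\ t=0,\\ 2\beta_t'+\sum_i\alpha_t^iu_h^{k_i}&e\notin\mathcal Z,\ t\ge1.\end{cases}$$

*Proof.* The first case is immediate. The second follows from $\theta_j^k\le U_e+\beta_t+\tau$ and (5). For ordinary $e$ we have $(Q^\theta-Q^*)(e)=\mathbb P_e(V^\theta-V^*)$. The third case now follows from (2) and Lemma 4.5, and the fourth from (6). ∎

*Proof of Theorem 2.* Define
$$\Phi_h=\mathbb E\sum_kG_k(V^k-V^*)(x_h^k),\qquad\Gamma_h=\mathbb E\sum_kG_k\big(V^*(x_h^k)-Q^*(e_h^k)\big).$$
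Both are nonnegative. The regret of an episode is the expected sum of its gaps $V^*-Q^*$, so $\mathbb E\,\mathrm{Regret}(K)\le H+\sum_h\Gamma_h$. Since the policy is greedy,
$$\Phi_h+\Gamma_h=\mathbb E\sum_kG_k(Q^k-Q^*)(e_h^k).$$

Insert Lemma 4.6 and use $G_k\le G_{k_i}$. A term $G_ku_h^k$ can be counted in two ways:

- It receives weight $1$ if $e_h^k$ is an ordinary entry that has never been updated.
- It receives total weight at most $1+1/H$ from later episodes if $e_h^k$ is updated in episode $k$. This follows from Lemma 4.1, because an entry is visited at most once with each count $t\ge1$.

Both occur only when the coin comes up heads. Averaged over the coin, the weight is thus at most $1+2/H$. (Without the coin, the weight could exceed $2$, and the bound would be exponential in $H$.)

Let $E_h$ be the expected sum over episodes of the terms in Lemma 4.6 that do not involve $u$. By (7),
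$$\Phi_h+\Gamma_h\le(1+2/H)\Phi_{h+1}+E_h.$$
Multiply by $(1+2/H)^{h-1}$ and sum over $h$. Since $\Phi_{H+1}=0$, we obtain $\sum_h\Gamma_h\le8\sum_hE_h$.

The sites contribute at most $m\big(H+\sum_{t\le K}(2\beta_t+\tau)\big)=O(m\sqrt{H^3K\iota'})$ to $\sum_hE_h$. If $\lambda=0$, the ordinary entries contribute at most $2HK\varepsilon$. This proves (a).

If $\lambda=1/H$, each ordinary entry is visited with count zero at most $H$ times in expectation. For each step $h$, the remaining visits satisfy $\sum t^{-1/2}\le2\sqrt{SAK}$ and $\sum t^{-1}=O(SA\iota)$. The ordinary entries therefore contribute
$$O\Big(\varepsilon H^2SA+\tau HK+\sigma H^{3/2}\sqrt{SAK\iota}+\sigma H^2\iota^2\sqrt N\,SA\Big).$$
When $K\ge NSA$, we have $\sqrt N\,SA\le\sqrt{SAK}$. Substituting $\varepsilon$ and $\sigma$ proves (b). ∎

*Proof of Theorem 1(a).* Choose an integer $B_0=O(mH\iota^2)$ such that the two summaries use at most $B_0N$ and $B_0NA$ bits per state. It suffices to attain each term of the minimum when it is the smallest.

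If $b\ge B_0$, the tangent summary with $N=\lfloor b/B_0\rfloor$ attains the first term by Theorem 2(a). If $b<B_0$, the trivial bound $HK$ suffices.

If $b\ge B_0A$, use the sparse summary with $N=\lfloor b/(B_0A)\rfloor\ge n/(4B_0)$. Apply Theorem 2(a) when $K<NSA$, and Theorem 2(b) otherwise. This attains the minimum of the other two terms. If $b<B_0A$, then $n\le B_0$ and we ignore the source. The algorithm of [3, Theorem 1] has expected regret $O(\min\{HK,\sqrt{H^5SAK\iota}\})$, which suffices. ∎

## 5 Proof of the Lower Bound for All Transfer Methods

We hide many independent signs in the transitions of each initial state. The target selects one sign per state, and that sign determines the optimal action. The encoder does not know which signs will be selected. A transition observed in the target reveals only a little about all of them together.

We use the following form of the sparsification theorem of Batson, Spielman and Srivastava.

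**Lemma 5.1** ([17]). Let $\Sigma$ be a finite nonnegative combination of matrices $F_yF_y^\top$ with $F_y\in\mathbb R^d$. There are weights $\omega_y\ge0$, at most $4d$ of them nonzero, such that $\Sigma\preceq\sum_y\omega_yF_yF_y^\top\preceq9\Sigma$.

### The Targets

Set
$$q=\big\lfloor\min\{A/2,b\}^{1/m}\big\rfloor,\qquad J=\big\lceil(100b)^{1/m}/q\big\rceil,\qquad w=\frac1{4mqJ}.$$
Let $\mathcal I=\{0,\dots,J-1\}^m$ and $\mathcal G=\{0,\dots,q-1\}^m$. The targets are indexed by the set $\mathcal T\subset[0,1)^m$ of points
$$\theta_{i,a}=i/J+wa,\qquad i\in\mathcal I,\ a\in\mathcal G.$$
These choices give
$$2|\mathcal G|\le A,\qquad c_mn\le|\mathcal I|\le C_mn,\qquad100b\le|\mathcal T|\le C_mb.$$

The sites lie at $m$ different states at step 3. Site $j$ pays $0$ in the source and $\theta_j$ in the target indexed by $\theta$. One further state at step 3 pays $1$. All other rewards are zero. An action at step 2 can therefore have, as its value, any affine function of $\theta$ whose coefficients are nonnegative and sum to at most one.

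A *hinge* is a pair $y=(u,t)$ with $\|u\|=1$ and $|t|\le2\sqrt m$. Write $f_y(\theta)=(\langle u,\theta\rangle-t)_+$ and $\kappa=1/(3\sqrt m)$. We represent a hinge by two states $y^+$ and $y^-$ at step 2.

Every action at $y^-$ has value $\kappa(\langle u_-,\theta\rangle+t_+)$, where subscripts denote positive and negative parts. The state $y^+$ offers a choice between that value and $\kappa(\langle u_+,\theta\rangle+t_-)$. Hence
$$V^\theta(y^+)-V^\theta(y^-)=\kappa f_y(\theta).\tag{8}$$

### Proof Details

The next two lemmas use hinges to detect $a$ and $i$, respectively.

**Lemma 5.2.** There are distributions $\mu_{a'}$ for $a'\in\mathcal G$, supported on a common set of at most $C_mb$ states, and a number $\eta\ge c_mb^{-2/m}$, such that at $\theta=\theta_{i,a}$,
$$\mu_{a'}V^\theta=W(\theta)+\eta\,\#\{j:a_j'=a_j\}.$$
The function $W$ does not depend on $a'$.

*Proof.* Let $\mathcal Y_0$ consist of the hinges $(\theta_j-t)_+$ with $j\le m$ and $t\in\{-w,0,w,\dots,1\}$. Then $|\mathcal Y_0|\le3m/w\le C_mb$.

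For $s$ and $t$ that are multiples of $w$, the expression
$$w^{-1}\big[(s-t+w)_+-2(s-t)_++(s-t-w)_+\big]$$
is the indicator of $s=t$. In each coordinate $j$, sum it over the $t\in\{0,\dots,1-w\}$ with $t/w\equiv a_j'\pmod q$. This writes $\#\{j:a'_j=a_j\}$ as $\sum_{y\in\mathcal Y_0}d_yf_y(\theta_{i,a})$, with coefficients $|d_y|\le2/w$ that depend only on $a'$.

Put $\mu_{a'}(y^\pm)=(1\pm wd_y/2)/(2|\mathcal Y_0|)$. By (8), the claim holds with $\eta=\kappa w/(4|\mathcal Y_0|)\ge c_mw^2\ge c_mb^{-2/m}$. ∎

**Lemma 5.3.** There are a set $\mathcal Y_1$ of at most $4(|\mathcal T|+1)$ hinges and nonzero vectors $v_y\in\mathbb R^{\mathcal I}$ with the following properties. For all $i$ and $a$, the sum $\sum_yf_y(\theta_{i,a})v_y$ is the $i$th unit vector. Moreover,
$$D:=\sum_y\|v_y\|\le C_m\sqrt{|\mathcal I|J^3}.$$

*Proof.* We start from a standard integral representation by hinges (compare [18]). Fix a smooth radial function $\varphi$ that equals $1$ on the ball of radius $1/4$ and $0$ outside the open ball of radius $3/4$. Then $\varphi_i(\theta)=\varphi(J\theta-i)$ satisfies $\varphi_i(\theta_{i',a})=\mathbb I[i=i']$.

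Fourier inversion in polar coordinates gives $\varphi(\theta)=\mathbb E_u\psi(\langle u,\theta\rangle)$ for $u$ uniform on the unit sphere, where
$$\psi(s)=c_m\int_{\mathbb R}\hat\varphi(|r|)\,|r|^{m-1}\cos(2\pi rs)\,dr.$$
The function $\psi$ is smooth, and $\psi,\psi',\psi''\in L^2(\mathbb R)$ by Plancherel's theorem.

Let $\chi$ be a smooth cutoff that equals $1$ on $[-\sqrt m,\sqrt m]$ and is supported in $(-2\sqrt m,2\sqrt m)$. Put $\psi_{i,u}(t)=\chi(t)\psi(Jt-\langle u,i\rangle)$. Then $\int(\psi_{i,u}'')^2\le C_mJ^3$. Integrating by parts twice gives, for $\theta\in[0,1]^m$,
$$\varphi_i(\theta)=\mathbb E_u\int\psi_{i,u}''(t)\,(\langle u,\theta\rangle-t)_+\,dt.$$
View $\varphi_i$ and $f_y$ as vectors in $\mathbb R^{\mathcal T}$, and let $y$ be a uniformly random hinge. By the Cauchy–Schwarz inequality,
$$\langle z,\varphi_i\rangle^2\le C_mJ^3\,\mathbb E_y\langle z,f_y\rangle^2\qquad\text{for all }z\in\mathbb R^{\mathcal T}.\tag{9}$$

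Let $F_y=(1,f_y)$. By Carathéodory's theorem, $\mathbb E_yF_yF_y^\top$ is a finite convex combination of matrices $F_yF_y^\top$. Lemma 5.1 gives a set $\mathcal Y_1$ of the required size with positive weights $\omega_y$. The first coordinate shows that $\sum_y\omega_y\le9$. Also, (9) remains true with $\sum_y\omega_y$ in place of $\mathbb E_y$.

The map $(\langle z,f_y\rangle)_y\mapsto\langle z,\varphi_i\rangle$ is therefore a well-defined linear functional on a subspace of $\ell^2(\omega)$, with squared norm at most $C_mJ^3$. Its Riesz representation gives numbers $v_{y,i}$ with
$$\varphi_i=\sum_yv_{y,i}f_y,\qquad\sum_yv_{y,i}^2/\omega_y\le C_mJ^3.$$
Finally, $D^2\le\big(\sum_y\omega_y\big)\sum_{y,i}v_{y,i}^2/\omega_y\le C_m|\mathcal I|J^3$. We discard the hinges with $v_y=0$. ∎

*Proof of Theorem 1(b).* Set
$$\Lambda=\sqrt{2\log(16|\mathcal G||\mathcal Y_1|)},\qquad\gamma^2=\min\Big\{1,\frac{S|\mathcal I|}{100K}\Big\},\qquad\delta=\frac{\gamma\kappa}{2\Lambda D}.$$
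For $\zeta\in\{\pm1\}^{\mathcal I}$ and $y\in\mathcal Y_1$, define
$$p_\zeta(y^\pm)=\frac{\|v_y\|}{2D}\left(1\pm\gamma\,\mathrm{clip}_{[-1,1]}\frac{\langle\zeta,v_y\rangle}{\Lambda\|v_y\|}\right).$$
Let $p_0$ be the same distribution with $\zeta=0$. Bounding the KL divergence by the chi-squared divergence gives $\mathrm{KL}(p_\zeta\|p_0)\le\gamma^2$. If no clipping occurs, then (8) and Lemma 5.3 give
$$p_\zeta V^\theta=p_0V^\theta+\delta\,\zeta(i)\qquad\text{at }\theta=\theta_{i,a}.\tag{10}$$

**The random instance.** The initial state is uniform over all $S$ states. Draw independent uniform sign vectors $\zeta_{x,a'}$ for all states $x$ and all $a'\in\mathcal G$. At step 1, state $x$ has actions $(a',s)\in\mathcal G\times\{\pm1\}$ with next-state distributions
$$\tfrac12\big(\mu_{a'}+p_{s\zeta_{x,a'}}\big).$$
Any remaining actions duplicate a fixed one of these. Steps 2 and 3 each use at most $C_mb\le S$ states. The target $\theta_{i,a}$ is uniform on $\mathcal T$ and independent of the signs.

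By Hoeffding's inequality, the probability that any clipping occurs at a given $x$ is at most $1/8$. If none occurs, Lemma 5.2 and (10) show that the optimal action at $x$ is $(a,\zeta_{x,a}(i))$. Every other choice of $(a',s)$ loses at least $\min\{\eta/2,\delta\}$.

**What the agent can know.** Let $\mathcal O$ consist of the summary, the $K$ initial states, and, for each episode $k$ and each $a'\in\mathcal G$, an independent sample from $p_{\zeta_{x_1^k,a'}}$. Exchanging $y^+$ and $y^-$ turns a sample from $p_\zeta$ into a sample from $p_{-\zeta}$. The whole interaction can thus be simulated from $\mathcal O$, the pair $(i,a)$ and independent randomness.

The pair $(i,a)$ is independent of $\mathcal O$ and the signs jointly. The mutual information between all the signs and $\mathcal O$, in nats, is at most
$$bS+K|\mathcal G|\gamma^2\le S|\mathcal T|/50.$$
There are $S|\mathcal T|$ independent signs. Hence the mutual information between $\zeta_{x,a}(i)$ and $\mathcal O$ is at most $1/50$ on average over $(x,a,i)$.

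Treat the sign of the action $\pi_1^k(x)$ as a guess of $\zeta_{x,a}(i)$. By the inequalities of Pinsker and Jensen, it is correct with average probability at most $\frac12+\sqrt{1/100}=\frac35$. So in each episode, with probability at least $\frac25-\frac18>\frac14$, the guess is wrong and no clipping occurs. It follows that
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac K4\min\{\eta/2,\delta\}\ge\frac{c_m}{\sqrt{\log(2b)}}\min\Big\{Kb^{-\frac2m},\ Kn^{-\frac{m+3}{2m}},\ n^{-\frac3{2m}}\sqrt{SK}\Big\}.$$

**The term $\sqrt K$.** Use a second instance with one initial state. In the source, every first action leads to a reward of $1$ with probability $1/2$. One of these actions is a site, and the other sites are irrelevant. In the target, that action succeeds with probability $\frac12\pm\frac1{8\sqrt K}$, with a uniformly random sign.

The two laws of the interaction have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. The agent therefore errs with probability at least $1/4$ in each episode, and its regret is at least $\sqrt K/32$. Taking the worse of the two instances proves the theorem. ∎

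*Proof of the Corollary.* The three terms in the minimum in $\Psi(S)$ fall to $\sqrt K$ at $b=K^{m/4}$, at $n=K^{m/(m+3)}$ and at $n=S^{m/3}$, respectively. If $S\ge K$, the third term is at least the second. If $A$ is fixed, the first term is at least a constant times the second.

Theorem 1 now gives both claims, apart from two boundary cases. First, a budget $b>S/C_m$ already exceeds both stated thresholds up to a constant. Second, $O(SAH\iota)$ bits per state store the whole source accurately enough that $\varepsilon\le1/K$, and Theorem 2(a) then applies. ∎

## 6 Proof of the Lower Bound for Q-function Reuse

*Proof of Theorem 3.* Let $w=1/\lceil(2L)^{1/m}\rceil$ and $\mathcal T=\{0,w,\dots,1-w\}^m$, so that $2L\le|\mathcal T|\le C_mL$. Place the sites and rewards of Section 5 at step 4. The optimal $Q$-function of any variant is then $Q^\theta$ for some $\theta\in[0,1]^m$.

At step 3, use states with values $0$, $1$ and $\max\{\theta_j,t\}$, for $j\le m$ and $t\in\{0,w,\dots,1-w\}$. For $i\in\mathcal T$, define
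$$g(\theta)=\sum_j\Big(w\theta_j+2w\sum_{t\in\{w,\dots,1-w\}}\max\{\theta_j,t\}\Big),\qquad\ell_i(\theta)=2\langle i,\theta\rangle-\|i\|^2+m(1-w)+\frac{w^2}4.$$
After division by $4m$, each of these functions is the value of a distribution over the states at step 3. We can therefore give step 2 a state $y_\varnothing$ with value $g/(4m)$ and, for each $i$, a state $y_i$ with value $\max\{g,\ell_i\}/(4m)$.

The function $g-m(1-w)$ is the sum over $j$ of the piecewise linear interpolants of $\theta_j^2$ at the multiples of $w$. Hence
$$\ell_i(\theta)-g(\theta)\le w^2/4-\|\theta-i\|^2,$$
with equality at $\theta=i$. So $y_i$ and $y_\varnothing$ have the same value outside the open ball of radius $w/2$ around $i$. At $\theta=i$, the value of $y_i$ is larger by $w^2/(16m)$. These balls are disjoint.

Draw $i\in\mathcal T$ uniformly, and draw an independent uniform action $a_x$ for each state $x$. Put $\gamma=\frac18\min\{1,\sqrt{SA/K}\}$. The initial state is uniform. At step 1, action $a$ at state $x$ leads to $y_i$ with probability $\frac12+\gamma\,\mathbb I[a=a_x]$, and to $y_\varnothing$ otherwise. The target has $\theta=i$.

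Fix the agent's random seed. A variant whose parameter lies outside the ball around $i$ has the $Q$-function it would have if every first action led to $y_\varnothing$. The $L$ variants that the agent chooses under those answers meet at most $L$ balls. Thus, for at least half of the values of $i$, the pre-trained $Q$-functions do not depend on the actions $a_x$. Condition on such an $i$.

What remains is the bandit argument of [19]. Fix $x$, and compare with the instance in which no action at $x$ is favored. The expected number of visits to $x$ at step 1 is $K/S$. Each play of $a_x$ contributes at most $4\gamma^2$ to the KL divergence. Averaging Pinsker's inequality over $a_x$ gives
$$\Pr\big[\pi_1^k(x)=a_x\big]\le\frac1A+\gamma\sqrt{\frac{2K}{SA}}\le\frac34.$$
Each mistake costs $\gamma w^2/(16m)$. The expected regret is therefore at least
$$\frac{K\gamma w^2}{128m}\ge c_mL^{-2/m}\min\{K,\sqrt{SAK}\}.\qquad∎$$

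## 7 Discussion and Future Work

We determined how the regret in a locally modified task depends on the number of bits kept from the source. Regret that does not grow polynomially with the number of states is possible wherever the changes are placed. Its cost in memory lies between that of a $Q$-table and that of a full model, and for long target tasks it reaches the full model at three changes. All of our results are worst-case guarantees, and we have not evaluated the algorithm empirically.

Three questions remain open.

1. **Many actions and long tasks.** When $K>nS$, the bounds of Theorem 1 can differ by a factor of up to $\sqrt A$. We have also not optimized the dependence on $H$ and $m$.
2. **Unannounced changes.** As in [2], the sites are known in advance, and our encoder uses this knowledge. The lower bounds still hold when the sites are hidden, but the upper bounds do not cover that case.
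3. **Learning the summary.** Our encoder knows the source exactly. A summary with the same guarantees might be learnable online in the source, using working memory close to its final size.
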